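# Switching schedules that preserve delay gradients in nonlinear multistage systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider a nonlinear time-delay system on $[0,T]$ that switches among finitely many $C^2$ modes of linear growth, in prescribed piecewise-constant proportions. It is well known that $N$ stages reproduce the state of the averaged system with error $O(1/N)$. We ask how well they can also reproduce its derivatives with respect to the delays, uniformly in time and over all delays in $[a,b]$. For $a\ge T/N$, we construct schedules with error $O(L/(\sqrt N+Na))$, where $L=\log(eT/a)$. For nondegenerate two-mode systems and sufficiently small $a$, we prove that every schedule has error at least $c/(L(\sqrt N+Na))$, and that rapid periodic switching does not converge at all. For these systems the optimal order is therefore exactly $1/N$ when $a$ is fixed, and it is attained by changing the switching frequency from time to time. For $T/N\le a\le T/\sqrt N$, the optimal order is $N^{-1/2}$ up to logarithmic factors.

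**Keywords** Multistage system · Time-delay system · Sensitivity analysis · Averaging · Autocorrelation

## 1 Introduction

A *switching schedule* specifies which mode of a multistage system is active at each time. When the stages are short, the state stays close to that of the *averaged system*, in which the modes are mixed in proportion to their use. Long schedules occur in practice: the fed-batch fermentation process studied by Liu, Loxton and Teo [1] alternates between two modes over 1355 stages.

A *delay gradient* is a derivative of the state with respect to a time-delay. Such gradients are used to fit unknown delays to data. They were computed for single-stage systems in [2] and for multistage systems in [1]; second derivatives are studied in [3]. The formula in [1] multiplies a Jacobian of the current mode by the vector field of the mode that was active one delay earlier. Under rapid switching both factors oscillate, and the average of their product need not be the product of their averages. This suggests a question. Can a schedule, fixed before the delays are known, reproduce the delay gradients of the averaged system, and how many stages does it need?

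Existing approximation results concern the state. These include averaging theorems for delay equations [4] and the $O(1/N)$ error bound for sum-up rounding in ordinary differential equations [5]. Sanz-Serna and Zhu [6] compute higher-order averaged systems when the delay is a multiple of the forcing period. Their second-order system contains a periodic counterpart of the product just described. Joint limits of a control and its shifts are characterized in [7,8], for delays that are given in advance.

The closest quantitative results come from the theory of binary sequences. Alon et al. [9] proved that every $\pm1$ sequence of length $N$ has a partial autocorrelation of size at least $c\sqrt N$ at some nonzero lag. Random sequences achieve $O(\sqrt{N\log N})$ [10], and a recent preprint [11] announces a square-root bound for the peak sidelobe level. These results count every nonzero lag. In our problem, lags below the smallest admissible delay do not count, and the square-root lower bound can then fail.

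In this paper, we study the least error $E(N,a)$ with which $N$ stages can reproduce the averaged state and its gradients, uniformly in time and for delays in $[a,b]$. We assume $C^2$ dynamics of linear growth and piecewise-constant proportions. Our main result is that, for $a\ge T/N$,

$$\frac{c}{L\,(\sqrt N+Na)}\ \le\ E(N,a)\ \le\ \frac{C\,L}{\sqrt N+Na},\qquad L:=\log\frac{eT}{a}.$$

The upper bound (Theorem 2) holds for any number of modes. The lower bound (Theorem 3) holds for nondegenerate two-mode systems, with $a$ below a constant that does not depend on $N$. For fixed $a$ the bounds have the same order; in general they differ by a factor of order $L^2$. The lower bound rests on an inequality for correlations at long lags (Lemma 5), which to our knowledge is new. We close with an example in which periodic switching turns most delays into local minimizers, while our schedule leaves only the true delay.

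## 2 Problem formulation

Let $\Delta\subset\mathbb R^M$ be the simplex whose vertices are the unit vectors $e^1,\dots,e^M$. For a piecewise-constant function $u:[0,T]\to\Delta$, consider the following system with $M$ modes and $m$ delays:

$$\dot x(t)=\sum_{i=1}^M u_i(t)\,f^i(t,x(t),\tilde x(t),\zeta)\quad(0<t<T),\qquad x(t)=\phi(t)\quad(t\le0).\tag{1}$$

Here $x(t)\in\mathbb R^n$ is continuous and $\tilde x(t):=(x(t-\alpha_1),\dots,x(t-\alpha_m))$. The delay vector $\alpha$ lies in $[0,b]^m$, where $0<b\le T$, and the parameter vector $\zeta$ lies in a compact box $\mathcal Z$.

We call $u$ a *schedule* if its values are vertices of $\Delta$. Let $\mathcal U_N$ be the set of schedules with at most $N$ intervals of constancy, or *stages*.

**Assumption 1.** *The functions $f^1,\dots,f^M$ and $\phi$ are of class $C^2$.*

**Assumption 2.** *There is a constant $C_1$ such that $|f^i(t,x,\tilde x,\zeta)|\le C_1(1+|x|+|\tilde x|)$ for all $i,x,\tilde x$, all $t\in[0,T]$ and all $\zeta\in\mathcal Z$.*

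Put $\alpha_0:=0$, and let $\partial_j$ denote differentiation with respect to the argument $x(t-\alpha_j)$. We use Theorems 1 and 2 of [1]. They state that $\Lambda_p:=\partial x/\partial\alpha_p$ and $\Gamma_q:=\partial x/\partial\zeta_q$ exist, vanish for $s\le0$, are continuous in time, and satisfy

$$\dot\Lambda_p(s)=\sum_i u_i(s)\Big\{\sum_{j=0}^m\partial_jf^i\,\Lambda_p(s-\alpha_j)-\partial_pf^i\,\dot x(s-\alpha_p)\Big\},\tag{2}$$

$$\dot\Gamma_q(s)=\sum_i u_i(s)\Big\{\sum_{j=0}^m\partial_jf^i\,\Gamma_q(s-\alpha_j)+\frac{\partial f^i}{\partial\zeta_q}\Big\}\tag{3}$$

almost everywhere. The derivatives of $f^i$ are evaluated along $x$.

Fix a piecewise-constant function $\lambda:[0,T]\to\Delta$ with $P$ pieces. The *averaged system* is (1) with $u=\lambda$, and we denote its state and gradients by $\bar x,\bar\Lambda_p,\bar\Gamma_q$.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive. They may depend on the system and on $\lambda$, but not on $u,N,a,\alpha,\zeta$. By Gronwall's lemma, $x,\Lambda_p,\Gamma_q$ are bounded by $C$ and $C$-Lipschitz on $[-b,T]$. Hence $x$ is also Lipschitz in $\alpha$.

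Let $\|\cdot\|$ be the supremum norm on $[0,T]$. For $0<a\le b$, define

$$\mathcal E(u,a):=\sup_{\alpha\in[a,b]^m,\ \zeta\in\mathcal Z}\Big\{\|x-\bar x\|+\max_p\|\Lambda_p-\bar\Lambda_p\|+\max_q\|\Gamma_q-\bar\Gamma_q\|\Big\}.$$

Note that $\mathcal E(u,a)\le C$ for every schedule.

**Problem (P).** *Determine the order of $E(N,a):=\inf_{u\in\mathcal U_N}\mathcal E(u,a)$, and find schedules that attain it.*

*Remark 1* A single schedule must serve every admissible delay and every observation time. Our lower bounds do not concern schedules tailored to one delay or to one set of observation times.

## 3 Solving Problem (P)

We first show that the error is governed by the autocorrelation of $w:=u-\lambda$, which we extend by zero outside $[0,T]$. We then bound this autocorrelation from above and from below.

### 3.1 Gradient error: Reduction to an autocorrelation

For an integrable function $v$, define

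$$\|v\|_*:=\sup_{s<t}\Big|\int_s^t v\,\Big|.$$

If $\psi$ has bounded variation on an interval $S$, then integration by parts gives

$$\|\psi v1_S\|_*\le\big(\sup\nolimits_S|\psi|+\operatorname{Var}_S\psi\big)\,\|v1_S\|_*.\tag{4}$$

Fix a schedule $u$, a pair $(\alpha,\zeta)$ and an index $p$. Let $\bar f^i(s)$ and $A^i_j(s)$ be the values of $f^i$ and $\partial_jf^i$ along $\bar x$. These functions are uniformly bounded and Lipschitz on $[0,T]$. Set $\bar f^i(s):=0$ for $s<0$, and define

$$Q_p(s):=\sum_{i,i'}A^i_p(s)\,\bar f^{i'}(s-\alpha_p)\,w_i(s)\,w_{i'}(s-\alpha_p).$$

For $S=[t',t'']\subset[0,T]$, write $S^-:=[t'-\alpha_p,t'']$.

**Lemma 1** *For almost all $s\in[0,T]$,*

$$\dot x(s)-\dot{\bar x}(s)=\sum_iw_i(s)\bar f^i(s)+O\Big(\sum_{j=0}^m|(x-\bar x)(s-\alpha_j)|\Big).\tag{5}$$

*Furthermore, $y:=\Lambda_p-\bar\Lambda_p$ satisfies*

$$\dot y(s)=\sum_{i,j}u_i(s)A^i_j(s)\,y(s-\alpha_j)-Q_p(s)+\rho(s),\tag{6}$$

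*where $\|\rho1_S\|_*\le C(\|x-\bar x\|+\|w1_{S^-}\|_*)$ for every interval $S\subset[0,T]$.*

*Proof* The trajectories remain in a fixed ball, on which $f^i$ and its first derivatives are Lipschitz. This gives (5). It also allows us to replace $\partial_jf^i$ in (2) by $A^i_j$, with error $O(\|x-\bar x\|)$.

Put

$$\Psi^i(s):=\sum_jA^i_j(s)\bar\Lambda_p(s-\alpha_j)-A^i_p(s)\dot{\bar x}(s-\alpha_p).$$

Subtracting the equation for $\bar\Lambda_p$ from (2) gives

$$\dot y=\sum_{i,j}u_iA^i_j\,y(s-\alpha_j)+\sum_iw_i\Psi^i-\sum_iu_iA^i_p\,(\dot x-\dot{\bar x})(s-\alpha_p)+O(\|x-\bar x\|).$$

Insert (5) and $u_i=\lambda_i+w_i$ into the third sum, noting that $x=\bar x$ at negative times. We obtain (6) with

$$\rho=\sum_iw_i\Psi^i-\sum_{i,i'}\lambda_iA^i_p\,\bar f^{i'}(s-\alpha_p)\,w_{i'}(s-\alpha_p)+O(\|x-\bar x\|).$$

The function $\dot{\bar x}$ equals $\dot\phi$ on $[-b,0)$ and $\sum_i\lambda_i\bar f^i$ on $(0,T]$, so its variation is at most $C$. Thus the coefficients of $w_i(s)$ and $w_{i'}(s-\alpha_p)$ in $\rho$ have supremum and variation at most $C$. The bound on $\rho$ follows from (4). $\square$

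**Theorem 1** *Under Assumptions 1 and 2, for every schedule and every interval $S\subset[0,T]$,*

$$\|x-\bar x\|+\|\Gamma_q-\bar\Gamma_q\|\le C\|w\|_*,\qquad \|\Lambda_p-\bar\Lambda_p\|\le C\big(\|w\|_*+\|Q_p\|_*\big),\tag{7}$$

$$\|Q_p1_S\|_*\le C\big(\|\Lambda_p-\bar\Lambda_p\|+\|x-\bar x\|+\|w1_{S^-}\|_*\big).\tag{8}$$

*In particular,*

$$\mathcal E(u,a)\le C\Big(\|w\|_*+\sup_{\beta\ge a}\max_{i,i'}\|w_i\,w_{i'}(\cdot-\beta)\|_*\Big).\tag{9}$$

*Proof* If $z$ vanishes at negative times, then $\int_0^t|z(s-\alpha_j)|\,ds\le\int_0^t|z(s)|\,ds$. Integrating (5) and applying (4) and Gronwall's lemma therefore bounds $x-\bar x$. The same argument applied to (6) bounds $y$.

By (3), the difference $\Gamma_q-\bar\Gamma_q$ satisfies (6) without the term $Q_p$ and with $\rho=\sum_iw_i\Theta^i+O(\|x-\bar x\|)$. Here $\Theta^i$ is the expression in braces in (3) for the averaged system, and it is uniformly bounded and Lipschitz. This completes the proof of (7).

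Integrating (6) over subintervals of $S$ gives (8). Finally, (9) follows from (7) and (4). $\square$

*Remark 2* Since $\sum_iw_i=0$, we have $Q_p=0$ whenever $\partial_pf^i$ does not depend on $i$. The fermentation model in [1] has this structure, because its two modes differ only by undelayed dilution terms. The difficulty studied here arises when switching changes the delayed terms.

### 3.2 Gradient error: Upper bounds

The idea is to switch at different frequencies at any two times that are at least $a$ apart. Frequency hopping is a classical way to suppress correlations in radar [12]. A schedule is discontinuous, however, so all of its harmonics must be kept apart as well. We measure their interaction by

$$W(\omega,\omega'):=\sum_{k,l\ge1}\frac1{kl\,|k\omega-l\omega'|},\qquad\omega,\omega'\in[1,2].$$

For one pair of frequencies, the boundedness of the resulting correlations for almost every ratio is due to Drmota; see [13, Corollary 1.8]. We need a quantitative bound for many frequencies at once. The first lemma uses the truncation argument of Stein and Weiss [14].

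**Lemma 2** *There is an absolute constant $C_0$ such that, for all $\omega'\in[1,2]$ and $y>0$,*

$$\operatorname{meas}\{\omega\in[1,2]:W(\omega,\omega')>y\}\le C_0/y.$$

*Proof* Write $W=\sum c_{kl}g_{kl}$, where

$$c_{kl}:=(kl)^{-3/2},\qquad g_{kl}(\omega):=\frac{\sqrt{kl}}{|k\omega-l\omega'|}.$$

Then $\sum c_{kl}<7$. If $l\le4k$, then $g_{kl}>y$ implies $|\omega-l\omega'/k|<2/y$. If $l>4k$, then $g_{kl}<1$ on $[1,2]$. In both cases, $\operatorname{meas}\{g_{kl}>y\}\le4/y$.

Hence, outside a set of measure at most $28/y$, we have $g_{kl}\le y/c_{kl}$ for all $k,l$. There,

$$W\le7y+\sum_{k,l}c_{kl}\,g_{kl}\,1_{\{y<g_{kl}\le y/c_{kl}\}}.$$

The integral of the last sum over $[1,2]$ is at most $4\sum c_{kl}(1+\log(1/c_{kl}))<\infty$. By Markov's inequality, $\operatorname{meas}\{W>8y\}$ is at most an absolute constant times $1/y$. $\square$

**Lemma 3** *For each integer $B\ge1$, there are $\omega_1,\dots,\omega_B\in[1,2]$ such that*

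$$\sum_{r<j\le B}W(\omega_j,\omega_{j-r})\le CB\log(eB)\qquad\text{for all integers }r\ge1.$$

*Proof* Put $Y:=2C_0B$. We choose the frequencies one at a time, controlling the potential

$$\Pi_j:=\sum_{r=1}^B\exp\Big(\frac1Y\sum_{r<k\le j}W(\omega_k,\omega_{k-r})\Big),\qquad\Pi_0=B.$$

Given $\omega_1,\dots,\omega_{j-1}$, let $\mathcal G$ be the set of $\omega\in[1,2]$ with $W(\omega,\omega_k)\le Y$ for all $k<j$. By Lemma 2, $\operatorname{meas}\mathcal G\ge1/2$ and, for $k<j$,

$$\int_{\mathcal G}W(\omega,\omega_k)\,d\omega\le\int_0^Y\min\{1,C_0/y\}\,dy=C_0\log(2eB).$$

Since $e^z\le1+2z$ on $[0,1]$, the mean of $\exp(W(\cdot,\omega_k)/Y)$ over $\mathcal G$ is at most $1+2B^{-1}\log(2eB)$. Thus some $\omega_j\in\mathcal G$ gives

$$\Pi_j\le\big(1+2B^{-1}\log(2eB)\big)\Pi_{j-1}.$$

It follows that $\Pi_B\le B(2eB)^2$. Each term of $\Pi_B$ obeys the same bound, and taking logarithms proves the lemma. $\square$

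**Theorem 2** *Let Assumptions 1 and 2 hold, and let $L=\log(eT/a)$. Then*

$$E(N,a)\le\frac{CL}{Na}\quad(0<a\le b),\qquad E(N,a)\le C\sqrt{\frac{\log(2N)}N}\quad(T/N\le a\le b).\tag{10}$$

*Consequently, $E(N,a)\le CL/(\sqrt N+Na)$ whenever $T/N\le a\le b$.*

*Proof* **First bound.** Let $B:=\lceil T/a\rceil$. If $N<4M(B+P)$, then $Na\le C$ and the bound is trivial. So assume that $N\ge4M(B+P)$.

Divide $[0,T]$ into consecutive blocks $I_1,\dots,I_B$ of length $T/B\le a$. For $\mu\in\Delta$, let $\chi(\cdot;\mu)$ be the 1-periodic function that takes the values $e^1,\dots,e^M$ in turn, on intervals of lengths $\mu_1,\dots,\mu_M$. With $\nu:=N/(4MT)$ and the frequencies from Lemma 3, define

$$u(t):=\chi(\nu\omega_jt;\lambda(t)),\qquad t\in I_j.\tag{11}$$

The blocks and the pieces of $\lambda$ cut $[0,T]$ into at most $B+P$ intervals. Such an interval of length $\ell$ meets at most $2\nu\ell+2$ periods. Hence $u$ has at most $M(2\nu T+2B+2P)\le N$ stages. On each of these intervals $w$ is periodic with mean zero, so $\|w\|_*\le C(B+P)/\nu$.

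Fix $\beta\ge a$, and let $r:=\lfloor\beta B/T\rfloor\ge1$. If $s\in I_j$, then $s-\beta$ is negative or lies in $I_{j'}$ with $j'\in\{j-r,j-r-1\}$. Each set $I_j\cap(I_{j'}+\beta)$ splits into at most $2P$ intervals on which $\lambda(s)$ and $\lambda(s-\beta)$ are both constant.

On such an interval, $w_i(s)$ and $w_{i'}(s-\beta)$ coincide with periodic functions of frequencies $\nu\omega_j$ and $\nu\omega_{j'}$. These have mean zero, and their $k$th Fourier coefficients have modulus at most $1/(\pi|k|)$. Their Fourier series converge in $L^2$ on bounded intervals. The integral of their product over any subinterval therefore has modulus at most

$$\sum_{k,l\ne0}\frac1{\pi^2|kl|}\cdot\frac1{\pi\nu|k\omega_j+l\omega_{j'}|}\le\frac{W(\omega_j,\omega_{j'})}\nu.$$

Summing over $j$ and applying Lemma 3 with $r$ and $r+1$ gives

$$\|w_i\,w_{i'}(\cdot-\beta)\|_*\le CB\log(eB)/\nu.$$

Since $B\le2T/a$, the first bound follows from (9).

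**Second bound.** This is the usual argument for random sequences; compare [10]. Divide $[0,T]$ into $N$ cells of length $h:=T/N$, and let $\lambda^j$ be a value of $\lambda$ in the interior of cell $j$. Choose the values $u^j$ of $u$ on the cells independently, with $\Pr(u^j=e^i)=\lambda^j_i$. Put $X^j:=u^j-\lambda^j$, and $X^j:=0$ for $j\le0$.

For $1\le r\le N$, the sums

$$\sum_{j\le l}X^j_i\qquad\text{and}\qquad\sum_{j\le l}X^j_iX^{j-r}_{i'}$$

are martingales in $l\le N$ with increments bounded by 1. There are at most $2M^2N^2$ such sums. By Azuma's inequality, each exceeds $y$ in modulus with probability at most $2e^{-y^2/(2N)}$. So for some outcome, all of them are at most $\sqrt{2N\log(8M^2N^2)}$ in modulus.

Let $X$ be the corresponding step function. It differs from $w$ on at most $P$ cells. Write $\beta\ge h$ as $(r+\theta)h$, with an integer $r\ge1$ and $0\le\theta<1$. The integral of $X_i(s)X_{i'}(s-\beta)$ over cell $j$ is

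$$h\big((1-\theta)X^j_iX^{j-r}_{i'}+\theta X^j_iX^{j-r-1}_{i'}\big).$$

Incomplete cells contribute $O(h)$. The second bound now follows from (9).

For the last assertion, use the first bound when $a\ge T/\sqrt N$. Otherwise use the second, noting that $\log(2N)\le2L$ in that case. $\square$

### 3.3 Gradient error: Lower bounds

Write $\hat v(\xi):=\int v(s)e^{-2\pi\mathrm i\xi s}\,ds$. In the next two lemmas, $v$ is a real measurable function that vanishes outside $[0,1]$ and satisfies $|v|\le1$. We suppose that $0<a\le1$ and

$$\|v\,v(\cdot-\beta)\|_*\le\epsilon\qquad\text{for all }\beta\ge a.\tag{12}$$

By translation, (12) also holds for $\beta\le-a$. For an interval $A$, let $Z_A$ be the Fourier transform of $v1_A$.

**Lemma 4** *Let $A$ and $A'$ be intervals of length $\ell$ at distance at least $a$ from each other. Then*

$$\int_{\mathbb R}|Z_A(\xi)Z_{A'}(\xi)|^2\,d\xi\le2\ell\epsilon^2,\tag{13}$$

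$$|Z_A(\xi+\eta)Z_{A'}(\xi)|\le15\ell\epsilon\qquad\text{for }\xi\in\mathbb R,\ |\eta|\le1/\ell,\tag{14}$$

$$\int_{-\delta}^{\delta}\int_{\mathbb R}|Z_A(\xi+\eta)Z_{A'}(\xi)|^2\,d\xi\,d\eta\le(2\pi\ell\delta\epsilon)^2\qquad\text{for }\delta\ge1/\ell.\tag{15}$$

*Proof* Let $v_\beta(s):=v(s)v(s-\beta)1_{A\cap(A'+\beta)}(s)$. This function vanishes unless $\beta\in A-A'$, which is an interval of length $2\ell$ on which $|\beta|\ge a$. Thus $\|v_\beta\|_*\le\epsilon$. By Fubini's theorem,

$$Z_A(\xi+\eta)\overline{Z_{A'}(\xi)}=\int_{A-A'}\widehat{v_\beta}(\eta)\,e^{-2\pi\mathrm i\xi\beta}\,d\beta.\tag{16}$$

By (4), $|\widehat{v_\beta}(\eta)|\le(1+2\pi|\eta|\ell)\epsilon$. This gives (14), and Plancherel's theorem with $\eta=0$ gives (13).

For (15), put $\psi(y):=\int_y^{y+1/(2\delta)}v_\beta$. Then $|\psi|\le\epsilon$, and $\psi$ is supported in an interval of length at most $2\ell$. For $|\eta|\le\delta$,

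$$|\hat\psi(\eta)|=|\widehat{v_\beta}(\eta)|\,\frac{|\sin(\pi\eta/(2\delta))|}{\pi|\eta|}\ge\frac{|\widehat{v_\beta}(\eta)|}{\pi\delta}.$$

Hence $\int_{-\delta}^\delta|\widehat{v_\beta}|^2\le2\pi^2\ell\delta^2\epsilon^2$. Integrating over $\beta\in A-A'$ and applying Plancherel's theorem to (16) gives (15). $\square$

The next lemma is the core of the lower bound. Its proof first shows that, when $\epsilon$ is small, each frequency comes essentially from one short time window. It then shows that the windows cannot carry much energy in this way.

**Lemma 5** *There is an absolute constant $C$ such that, for every $\Omega>0$,*

$$\int_{-\Omega}^\Omega|\hat v(\xi)|^2\,d\xi\le24a+C\epsilon\,(\sqrt\Omega+a\Omega)\log(e/a).$$

*Proof* Let $R\ge0$ be the integer with $a\le2^{-R}<2a$. An *$r$-cell* is a dyadic interval of length $2^{-r}$, and an *$r$-window* is a union of three consecutive $r$-cells. Let $H_r(\xi)$ be the maximum of $|Z_V(\xi)|^2$ over all $r$-windows $V$. Then $|\hat v|^2\le H_0$.

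**Step 1: Localization in time.** This step adapts an idea found in the maximal inequalities of [15, Section 10] and in the broad–narrow decomposition of [16].

For $1\le r\le R$, define $D_r\ge0$ by $D_r^2:=\sum|Z_AZ_{A'}|^2$. The sum runs over unordered pairs of $r$-cells in $[0,1]$ whose positions differ by 2, 3, 4 or 5. There are at most $4\cdot2^r$ such pairs, and the cells of each pair are at distance at least $a$. By (13) and the Cauchy–Schwarz inequality,

$$\int_{\mathbb R}D_r^2\le8\epsilon^2,\qquad\int_{-\Omega}^\Omega D_r\le4\epsilon\sqrt\Omega.$$

Fix $\xi$ and an $(r-1)$-window $V$. Among its six $r$-cells, let $A$ maximize $|Z_A(\xi)|$. Choose an $r$-window $V'\subset V$ that contains $A$ and the neighbours of $A$ in $V$. Letting $A'$ run over the other three cells, we have at $\xi$

$$|Z_V|^2-|Z_{V'}|^2\le(|Z_V|+|Z_{V'}|)\,|Z_V-Z_{V'}|\le9|Z_A|\sum_{A'}|Z_{A'}|\le27D_r.$$

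Thus $H_{r-1}\le H_r+27D_r$, and so

$$\int_{-\Omega}^\Omega|\hat v|^2\le\int_{-\Omega}^\Omega H_R+108R\,\epsilon\sqrt\Omega.\tag{17}$$

**Step 2: Subdivision in frequency.** The $R$-windows have length $\ell:=3\cdot2^{-R}<6a$. Sort those that overlap $(0,1)$ into four families, according to the position of their first cell modulo 4. Each family has at most $2^R$ members, at mutual distances at least $a$.

Fix a nonempty family $\{V_j\}$, and put $F_j:=|Z_{V_j}|^2$ and $\sigma_j(X):=\int_XF_j$. We claim that

$$\int_{-\Omega}^\Omega\max_jF_j\le\ell+C(R+1)\,\ell\,\Omega\,\epsilon.\tag{18}$$

Adding (18) over the families and using (17) proves the lemma.

Let $\mathcal P_k$ be the partition of $[-\Omega,\Omega]$ into $2^k$ intervals of length $\delta_k:=2^{1-k}\Omega$, and define

$$U_k:=\sum_{X\in\mathcal P_k}\max_j\sigma_j(X).$$

By Plancherel's theorem, $U_0\le\ell$. If $\delta_k\ge1/\ell$, then (15) gives

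$$\sum_{X\in\mathcal P_k}\sigma_i(X)\sigma_j(X)\le(2\pi\ell\delta_k\epsilon)^2\qquad(i\ne j).\tag{19}$$

In that case, let $j^*$ maximize $\sigma_j(X)$ for a given $X\in\mathcal P_k$. By (19), $\sigma_j(X)\le2\pi\ell\delta_k\epsilon$ for all $j\ne j^*$. Each half $X'$ of $X$ therefore satisfies

$$\max_j\sigma_j(X')\le\sigma_{j^*}(X')+2\pi\ell\delta_k\epsilon.$$

Summing over all halves gives $U_{k+1}\le U_k+8\pi\ell\Omega\epsilon$.

Now let $k\ge0$ be the first index such that $\delta_k<1/\ell$ or $k=4R$. Then $U_k\le\ell+32\pi R\ell\Omega\epsilon$. It remains to compare $U_k$ with the left side of (18).

Suppose that $\delta_k<1/\ell$. By (14), $\sup_XF_i\cdot\sup_XF_j\le(15\ell\epsilon)^2$ for $X\in\mathcal P_k$ and $i\ne j$. So on each $X$, all but at most one of the $F_j$ are bounded by $15\ell\epsilon$. The left side of (18) is then at most $U_k+30\ell\Omega\epsilon$.

Suppose instead that $\delta_k\ge1/\ell$, so that $k=4R$. For each $X\in\mathcal P_k$,

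$$\int_X\max_jF_j\le\sum_j\sigma_j(X)\le\max_j\sigma_j(X)+\sum_{i<j}\sqrt{\sigma_i(X)\sigma_j(X)}.$$

There are at most $4^R$ pairs. By the Cauchy–Schwarz inequality and (19), the left side of (18) is at most

$$U_k+4^R\cdot2^{k/2}\cdot2\pi\ell\delta_k\epsilon=U_k+4\pi\ell\Omega\epsilon.$$

In both cases (18) follows. $\square$

By Remark 2, a lower bound needs a hypothesis ensuring that switching affects the delayed terms. A condition at a single point is enough.

**Assumption 3.** *We have $M=2$. With $g:=f^1-f^2$, there are $p\in\{1,\dots,m\}$, $\zeta\in\mathcal Z$ and a time $s_0$ interior to a piece of $\lambda$ such that $0<\lambda_1(s_0)<1$ and $(\partial_pg)\,g\ne0$. Here $g$ and $\partial_pg$ are evaluated at time $s_0$ on the averaged trajectory with $\alpha=0$.*

**Theorem 3** *Let Assumptions 1–3 hold. There are $a_0\in(0,b]$ and $c>0$ such that the following statements hold for all $N\ge1$ and $0<a\le a_0$.*

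(i) $E(N,a)\ge\dfrac{c}{(\sqrt N+Na)\log(eT/a)}$.

(ii) *If $a\le c/N$, then $E(N,a)\ge c$.*

(iii) *If a schedule $u$ has period at most $a_0$ on the piece of $\lambda$ containing $s_0$, then $\mathcal E(u,a)\ge c$.*

*Proof* Take $p$ and $\zeta$ from Assumption 3, and let $\alpha=(\beta,\dots,\beta)$. Put $\bar g:=\bar f^1-\bar f^2$. Since $w_2=-w_1$, we have $\sum_iw_i\bar f^i=w_1\bar g$ and

$$Q_p(s)=G(s)\,w_1(s)w_1(s-\beta),\qquad G(s):=\big(A^1_p(s)-A^2_p(s)\big)\,\bar g(s-\beta).$$

By continuity, there is $\ell_0\in(0,b]$ with the following properties, uniformly for $0\le\beta\le\ell_0$:

- The interval $I:=[s_0,s_0+\ell_0]$ lies in one piece of $\lambda$.
- A fixed component of $\bar g$ is bounded away from zero on $I$.
- A fixed component of $G$ is bounded away from zero on $S:=[s_0+\beta,s_0+\ell_0]$.

The reciprocals of these components are uniformly bounded and Lipschitz. Put $\kappa:=\min\{\lambda_1(s_0),\lambda_2(s_0)\}$ and $a_0:=\kappa^2\ell_0/96$.

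Let $u\in\mathcal U_N$, write $\mathcal E:=\mathcal E(u,a)$, and let $a\le\beta\le\ell_0$. By (5), $\|w_1\bar g\|_*\le C\mathcal E$, and so $\|w1_I\|_*\le C\mathcal E$ by (4). Since $S^-=I$, inequality (8) gives $\|Q_p1_S\|_*\le C\mathcal E$. Another application of (4) gives

$$\|w_1\,w_1(\cdot-\beta)1_S\|_*\le C\mathcal E.$$

Define $v(s):=w_1(s_0+\ell_0s)$ on $[0,1]$ and $v:=0$ elsewhere. Then $v$ satisfies (12) with $a':=a/\ell_0$ in place of $a$ and with $\epsilon=C\mathcal E$. For lags greater than 1, the product in (12) vanishes.

On $[0,1]$ we have $\kappa\le|v|\le1$. Moreover, $v$ has at most $N+1$ jumps, and any two of its values differ by at most 1. Hence

$$\int|v(s)-v(s-y)|^2\,ds\le2Ny\qquad(y\ge0).\tag{20}$$

(i) Average (20) over $y\in[0,1/\Omega]$ and apply Plancherel's theorem. This gives

$$\int_{|\xi|\ge\Omega}|\hat v|^2\le\int2\Big(1-\frac{\sin(2\pi\xi/\Omega)}{2\pi\xi/\Omega}\Big)|\hat v(\xi)|^2\,d\xi\le\frac N\Omega.$$

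Take $\Omega:=2N/\kappa^2$. Then $\int_{-\Omega}^\Omega|\hat v|^2\ge\kappa^2/2$. Since $24a'\le\kappa^2/4$, Lemma 5 yields

$$\kappa^2/4\le C\mathcal E\,(\sqrt N+Na)\log(eT/a).$$

(ii) By (20), $\epsilon\ge\int v(s)v(s-a')\,ds\ge\kappa^2-Na'$. This is at least $\kappa^2/2$ when $Na\le\kappa^2\ell_0/2$.

(iii) Some multiple of the period has the form $\ell_0\beta'$ with $a_0\le\ell_0\beta'\le2a_0$. Then $a'\le\beta'\le1/2$, and

$$\epsilon\ge\int v(s)v(s-\beta')\,ds=\int_{\beta'}^1v^2\ge\kappa^2/2.\qquad\square$$

*Remark 3* The proof of (i) also applies to binary sequences. Take $v$ to be the step function with values $\pm1/2$ on $N$ equal cells, and interpolate between integer lags as in the proof of Theorem 2. It follows that, for $1\le D<N$, every $\pm1$ sequence of length $N$ has a partial autocorrelation of modulus at least

$$\frac{c\,\min\{\sqrt N,\ N/D\}}{\log(eN/D)}$$

at some lag $d\ge D$. (For $D>N/384$, a single term suffices.) When $D=1$ this is weaker than [9] by a logarithm, but the theorem in [9] gives no control over the lag.

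### 3.4 A computational procedure

For a fixed $a>0$ and $N\ge4M(\lceil T/a\rceil+P)$, a schedule with error $O(1/N)$ can be generated without knowing the vector fields.

**Step 1.** Divide $[0,T]$ into $B=\lceil T/a\rceil$ equal blocks.

**Step 2.** Draw $\omega_1,\dots,\omega_B$ independently and uniformly from $[1,2]$.

**Step 3.** In block $j$, cycle through the modes at frequency $N\omega_j/(4MT)$, in the proportions $\lambda(t)$, as in (11).

By Lemma 2, the numbers $W(\omega_j,\omega_{j'})$ with $j\ne j'$ are almost surely finite. The proof of Theorem 2 then gives error $O(1/N)$, now with a constant that depends on $a$ and on the draw.

This accuracy carries over to the optimization problem of [1]. Let $z=(\alpha,\zeta)$ range over $[a,b]^m\times\mathcal Z$. Let $J(z):=\Phi(x(\tau_1),\dots,x(\tau_d))$ with $\Phi\in C^2$, and let $\bar J$ be the same cost for the averaged system. The chain rule gives $|\nabla J-\nabla\bar J|\le C_\Phi\,\mathcal E(u,a)$. Call $z$ *stationary* if $\nabla J(z)^\top(z'-z)\ge0$ for every feasible $z'$.

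**Corollary 1** *Let Assumptions 1 and 2 hold, and let $\bar z$ minimize $\bar J$. Suppose that, for some $\gamma>0$ and all feasible $z,z'$,*

$$(\nabla\bar J(z)-\nabla\bar J(z'))^\top(z-z')\ge\gamma|z-z'|^2.$$

*Then every stationary point $z$ of $J$ satisfies $|z-\bar z|\le C_\Phi\,\mathcal E(u,a)/\gamma$. For fixed $a$ and the schedule (11), this is $O(1/N)$.*

*Proof* The first-order conditions at $z$ and $\bar z$ give

$$\gamma|z-\bar z|^2\le(\nabla\bar J(z)-\nabla J(z))^\top(z-\bar z)\le C_\Phi\,\mathcal E(u,a)\,|z-\bar z|.\qquad\square$$

## 4 Examples

Both examples use a delayed growth law that is switched on and off:

$$\dot x(t)=u_1(t)\,x(t-\alpha)\quad(0<t<1),\qquad x(t)=1\quad(t\le0).$$

We take $\lambda_1\equiv\theta\in(0,1/2)$. Assumptions 1–3 hold. With $u_1:=0$ at negative times, (2) becomes

$$\dot\Lambda(s)=u_1(s)\Lambda(s-\alpha)-u_1(s)u_1(s-\alpha)\,x(s-2\alpha).\tag{21}$$

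### 4.1 Time-delay estimation under periodic and frequency-hopping schedules

Let $0<a<b<\tau<1$. We estimate a true delay $\alpha^*\in[a,b]$ by minimizing $J(\alpha)=|x(\tau|\alpha)-x(\tau|\alpha^*)|^2$.

Suppose first that the schedule has period $h$, with growth active during the first fraction $\theta$ of each period. If the fractional part of $\alpha/h$ lies in $(\theta,1-\theta)$, then $u_1(s)u_1(s-\alpha)\equiv0$, and so $\Lambda\equiv0$. At every such delay $J$ is locally constant, and a gradient method stops immediately. These delays fill a fraction $1-2\theta$ of each period, however small $h$ is. For $\theta=0.08$, the fraction is 84%.

For the averaged system, $\bar x\ge1$, and (21) gives $\bar\Lambda(\tau)\le-\theta^2(\tau-b)<0$ for all $\alpha\in[a,b]$. Under the schedule (11), the proof of Theorem 2 therefore gives $\Lambda(\tau)<0$ throughout $[a,b]$ once $N$ is large. The state $x(\tau|\alpha)$ is then strictly decreasing in $\alpha$, and $\alpha^*$ is the only stationary point of $J$.

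### 4.2 Failure of convergence for second derivatives

Let $1/2<\alpha<\tau<1$. For any schedule, (21) gives

$$\Lambda(\tau|\alpha)=-\int_\alpha^\tau u_1(s)u_1(s-\alpha)\,ds,\qquad\bar\Lambda(\tau|\alpha)=-\theta^2(\tau-\alpha).$$

The integral is a sum of lengths of intersections of fixed intervals with translated intervals. It is therefore piecewise linear in $\alpha$ with integer slopes, whereas $\bar\Lambda$ has slope $\theta^2\in(0,1/4)$. Hence, for every schedule and all but finitely many such $\alpha$,

$$\Big|\frac{\partial^2x(\tau)}{\partial\alpha^2}-\frac{\partial^2\bar x(\tau)}{\partial\alpha^2}\Big|\ge\theta^2.$$

Thus Theorem 2 cannot be extended to second derivatives, at any rate of convergence.

## 5 Conclusions

Rapid switching can reproduce the state of an averaged delay system while distorting its delay gradients. Under Assumptions 1 and 2, with piecewise-constant proportions and delays bounded away from zero, frequency hopping reduces this distortion to $O(1/N)$. For nondegenerate two-mode systems and $T/N\le a\le a_0$, the least possible error is of order $1/(\sqrt N+Na)$, up to a factor $\log(eT/a)$ in each direction. The exact logarithmic factor remains open. We also do not know whether the rate $1/N$ persists for continuously varying proportions.

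## References

1. Liu, C., Loxton, R., Teo, K.L.: Optimal parameter selection for nonlinear multistage systems with time-delays. *Comput. Optim. Appl.* **59**, 285–306 (2014)
2. Loxton, R., Teo, K.L., Rehbock, V.: An optimization approach to state-delay identification. *IEEE Trans. Autom. Control* **55**, 2113–2119 (2010)
3. Kunisch, K., Tröltzsch, F.: Second order analysis for the optimal selection of time delays. arXiv:2405.14775 (2024)
4. Lehman, B., Weibel, S.P.: Fundamental theorems of averaging for functional differential equations. *J. Differ. Equ.* **152**, 160–190 (1999)
5. Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. *Math. Program.* **133**, 1–23 (2012)
6. Sanz-Serna, J.M., Zhu, B.: Word-series high-order averaging of highly oscillatory differential equations with delay. arXiv:1906.06944 (2019)
7. Warga, J., Zhu, Q.J.: A proper relaxation of shifted and delayed controls. *J. Math. Anal. Appl.* **169**, 546–561 (1992)
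8. Rosenblueth, J.F., Warga, J., Zhu, Q.J.: On the characterization of properly relaxed delayed controls. *J. Math. Anal. Appl.* **209**, 274–290 (1997)
9. Alon, N., Kohayakawa, Y., Mauduit, C., Moreira, C.G., Rödl, V.: Measures of pseudorandomness for finite sequences: minimal values. *Combin. Probab. Comput.* **15**, 1–29 (2006)
10. Schmidt, K.-U.: The correlation measures of finite sequences: limiting distributions and minimum values. arXiv:1404.0172 (2014)
11. A square-root bound for the peak sidelobe level of binary sequences. Preprint, arXiv:2612.28471 (2026)
12. Costas, J.P.: A study of a class of detection waveforms having nearly ideal range-Doppler ambiguity properties. *Proc. IEEE* **72**, 996–1009 (1984)
13. Grepstad, S., Larcher, G.: Sets of bounded remainder for the continuous irrational rotation on $[0,1)^2$. arXiv:1603.00207 (2016)
14. Stein, E.M., Weiss, N.J.: On the convergence of Poisson integrals. *Trans. Amer. Math. Soc.* **140**, 35–54 (1969)
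15. Billingsley, P.: *Convergence of Probability Measures*, 2nd edn. Wiley, New York (1999)
16. Bourgain, J., Guth, L.: Bounds on oscillatory integral operators based on multilinear estimates. *Geom. Funct. Anal.* **21**, 1239–1295 (2011)
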